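# Separating Simple Domino Parity Inequalities: Randomized Almost-Linear Time at Polynomial Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer, Letchford and Lodi showed that simple domino parity inequalities, a superclass of the simple comb inequalities for the traveling salesman problem, can be separated in $O(n^2m^2\log\frac{n^2}{m})$ time. Here the point to be separated lies in the subtour polytope, and its support graph has $n$ vertices and $m$ edges.

For the same problem, we give a Monte Carlo algorithm that runs in $m^{1+o(1)}$ time when the coordinates of the point have a polynomially bounded common denominator. With high probability, it finds a most violated inequality if there is one. For arbitrary rational points of the subtour polytope, the same bound suffices to detect any violation of inverse polynomial size. We also give a deterministic, strongly polynomial, exact algorithm that improves the earlier bound by a factor of $n/\log^2 n$.

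## 1 Introduction

The symmetric traveling salesman problem (STSP) asks for a cheapest Hamiltonian cycle, or *tour*, in a complete graph with vertex set $V$ and edge costs $c$. Write $\delta(S)$ for the edges with exactly one end in $S$, $E(S)$ for those with both ends in $S$, and $E(S:T)$ for those joining disjoint sets $S$ and $T$. With $x(F)=\sum_{e\in F}x_e$, the standard formulation minimizes $c^Tx$ subject to

$$x(\delta(v))=2\qquad (v\in V),\tag{1}$$
$$x(E(S))\le |S|-1\qquad(\emptyset\ne S\subsetneq V),\tag{2}$$
$$x_e\in\{0,1\}\qquad\text{for every edge } e.\tag{3}$$

Relaxing (3) to $x\ge0$ gives the *subtour polytope*. Among the best known cutting planes for this relaxation are the *comb inequalities* [15],
$$x(\delta(H))+\sum_{j=1}^t x(\delta(T_j))\ge 3t+1 .$$
Here $t\geq 3$ is odd, and the sets $T_j$ are disjoint and meet both $H$ and its complement. A comb is *simple* if, for every $j$, one of $T_j\cap H$ and $T_j-H$ is a single vertex. To use such a class one needs a *separation algorithm*, which finds a member violated by a given point if there is one.

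Finet and Drouin-Touchette [10] recently showed that comb separation is NP-hard. Polynomial algorithms are known for several related problems. In order of appearance, they handle two-matching inequalities [24], combs with a fixed number of teeth [7], maximally violated combs in planar support graphs [12], maximally violated $\{0,\frac12\}$-cuts [6], and domino parity inequalities in planar support graphs [19].

This paper concerns the *simple domino parity (DP) inequalities*, which include all simple combs. Letchford and Lodi [20] gave an $O(n^3m^3\log n)$ separation algorithm. Fleischer, Letchford and Lodi [11] identified the class that it separates and reduced the time to $O(n^2m^2\log\frac{n^2}{m})$. We know of no later improvement. Their method lists all candidate teeth and solves $O(m)$ minimum odd cut problems. Even with almost-linear time Gomory–Hu trees [1], the resulting bound for the odd cuts alone is $m^{2+o(1)}$.

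### 1.1 Simple Domino Parity Inequalities

Throughout, $x$ is a rational point of the subtour polytope. Its support graph $G=(V,E)$ has $n\ge 6$ vertices and $m\geq n$ edges. Put $d(S)=x(\delta(S))$ and $x(S:T)=x(E(S:T))$. Then $d(S)\ge2$ for $\emptyset\neq S\subsetneq V$, with equality for single vertices.

A *tooth* $(i,S)$ has a *root* $i$ and a *body* $S$ with $\emptyset\ne S\subsetneq V-i$. (These are the simple teeth of [11]; we need no others.) Adding (2) for $S$ and $S+i$ gives the *tooth inequality*
$$2x(E(S))+x(i:S)\le 2|S|-1 .$$
Let $s=s(i,S)\geq0$ be its slack, and let $S'=V-S-i$. By (1),
$$s=x(S:S')-1,\qquad d(S)=s+1+x(i:S),\qquad d(S+i)=d(S')=s+3-x(i:S).\tag{4}$$
In particular,
$$x(i:S)\ge 1-s,\qquad x(i:S')\ge 1-s,\qquad d(S)+d(S')=4+2s.\tag{5}$$
As in [20], the tooth is *light* if $s<\frac12$ and *heavy* if $\frac12\le s<1$.

A *derivation* consists of a *handle* $H\subseteq V$ and an odd number of teeth $(i_1,S_1),\dots,(i_t,S_t)$. Let
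$$F=\delta(H)\,\triangle\,E(i_1:S_1)\,\triangle\cdots\triangle\,E(i_t:S_t),$$
where $\triangle$ is symmetric difference. Add the equations (1) for $H$, the $t$ tooth inequalities, and $-x_e\le0$ for $e\in F$. The sum has even coefficients and an odd right-hand side. Halving it and rounding down gives a *simple DP inequality*.

The *cost* of the derivation is $x(F)+\sum_k s(i_k,S_k)$. The left side of the inequality exceeds the right by $(1-\text{cost})/2$. Separation therefore means finding a derivation of cost less than 1.

### 1.2 Our results

We count arithmetic operations at unit cost, and $\tilde O$ hides powers of $\log n$. "With high probability" means with probability at least $1-n^{-c}$ for any prescribed constant $c$. For points of the subtour polytope we prove the following.

* If $Ux$ is integral for an integer $U\geq2$, exact separation has a Monte Carlo reduction to $O(\log^4n\log U)$ Gomory–Hu tree computations on graphs with $O(m)$ edges. For $U=n^{O(1)}$, a most violated inequality is found with high probability in $m^{1+o(1)}$ time (Theorem 3.6).
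* For any rational $x$ and fixed $c$, a violated inequality is found with high probability in $m^{1+o(1)}$ time, provided that some violation is at least $n^{-c}$ (Corollary 3.7).
* For any rational $x$, exact separation takes deterministic $O(nm^2\log^2n\log\frac{n^2}m)$ time (Theorem 3.8).

The output is a derivation. In the first two results, its bodies are specified by intervals in $O(\log n)$ stored orderings of $V$; writing out all coefficients may take longer. As in [11], the inequality need not be a comb. We have not tried to make the constants practical.

There are two new ingredients. The first is that $O(\log n)$ cyclic orders of $V$, computable in near-linear time, contain a body of every useful tooth as an arc (Section 4). The second is a way to search all heavy teeth, at all roots simultaneously, without listing them (Section 5). Implementation details and the more technical proofs are in the Appendix.

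## 2 Not all teeth are needed

The facts in this section are essentially from [11, 20]. We prove them in the form that we use.

Two sets *overlap* if they intersect and neither contains the other. A family with no overlapping pair is *laminar*. Recall that every cut function $g$ is submodular and posimodular: $g(S)+g(T)$ is at least $g(S\cap T)+g(S\cup T)$, and at least $g(S-T)+g(T-S)$. By (4), $s(i,\cdot)+1$ is the cut function of $G-i$.

Replacing $(i,S)$ by $(i,S')$ and $H$ by $H\triangle\{i\}$ changes neither $F$ nor the cost. We therefore regard $S$ and $S'$ as the two bodies of one tooth. Once a body $S$ is chosen, the *pattern* of the tooth is the set of support edges in $E(i:S)$. The cost depends only on the handle, the patterns and the slacks, so from now on $\delta(i)$ denotes the support edges at $i$. Two teeth with the same root and pattern can be deleted together without raising the cost, so repeated teeth do no harm.

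Two teeth with the same root *cross* if each body of one meets each body of the other.

**Lemma 2.1** *If $(i,S)$ and $(i,T)$ cross, then $s(i,S)+s(i,T)\ge1$.*

*Proof.* The four intersections and $\{i\}$ partition $V$, so the edges between these five parts weigh at least 5. Those at $i$ weigh 2. All the others lie in $E(S:S')\cup E(T:T')$. Now apply (4). ∎

Replacing $(i,S)$ by $(i,T)$ in a derivation raises the cost by at most
$$s(i,T)+x(i:S\triangle T)-s(i,S).\tag{6}$$
Call $(i,S)$ *reduced* if (6) is nonnegative for every body $T$. This does not depend on the choice between $S$ and $S'$. By (4), either body $S$ of a reduced tooth satisfies
$$d(W+i)\ge d(S+i)\qquad\text{for all }\emptyset\ne W\subseteq S.\tag{7}$$

**Lemma 2.2** *If some derivation has cost less than 1, there is a minimum cost derivation whose teeth are reduced and have distinct roots. At most one of them is heavy, and the rest are light.*

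*Proof.* Take a minimum cost derivation with the fewest teeth. They are reduced by (6), and their slacks sum to less than 1.

Suppose two teeth have root $i$. By Lemma 2.1, we can choose their bodies $S,T$ to be disjoint. Delete both teeth and replace $H$ by $H\triangle\{i\}$. The edges that enter or leave $F$ weigh $2-x(i:S)-x(i:T)$, which is at most $s(i,S)+s(i,T)$ by (5). The cost does not rise, a contradiction. ∎

## 3 Separation of simple DP Inequalities

### 3.1 Auxiliary Graphs

We use the reduction to odd cuts of Caprara and Fischetti [5], as applied in [11, 20]. Since we apply it twice in succession, we state it as an operation on graphs.

Let $K$ be a loopless graph. For each node $u$, let $\mathcal B_u$ be a laminar family of nonempty sets of edges at $u$. The *expansion* of $K$ has a new node $u_B$ for each $B\in\mathcal B_u$. A *new edge* joins $u_B$ to the node of the smallest member of $\mathcal B_u$ properly containing $B$, or to $u$ if there is none. Each old edge at $u$ has that end moved to the node of the smallest member of $\mathcal B_u$ containing it, if there is one.

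**Lemma 3.1** *Let $X\subseteq V(K)$, and choose members $B_1,\dots,B_k$ of the families $\mathcal B_u$. Exactly one node set $Y$ of the expansion has $Y\cap V(K)=X$ and cuts precisely the new edges of these members. The old edges in its cut are $\delta_K(X)\triangle B_1\triangle\cdots\triangle B_k$.*

*Proof.* The new edges form a tree attached at each old node, so $Y$ is determined. The end of an edge $e$ formerly at $u$ lies on the same side as $u$ exactly when an even number of the chosen members of $\mathcal B_u$ contain $e$. ∎

Fix one edge of each $\delta(i)$ as the *anchor* of $i$. For each tooth with root $i$, choose the body whose pattern omits the anchor. Let $\mathcal F$ be a family of light teeth, no two with the same root and pattern. By Lemma 2.1, the patterns at each root are laminar.

Let $\Gamma=\Gamma(\mathcal F)$ be the corresponding expansion of $G$; it has $O(m)$ edges. Its new edges are called *tooth edges*. The weight $w$ of a tooth edge is the slack of its tooth, and a support edge keeps its weight $x_e$.

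Let $u$ be a node in the tree attached at $i$. The *lower edges* at $u$ are all its edges except one: we exclude the anchor if $u=i$, and otherwise the tooth edge leading toward $i$. A lower edge $e$ represents a set $A(e)\subseteq\delta(i)$, namely $\{e\}$ for a support edge and the pattern for a tooth edge. At a given node these sets are disjoint. A *bundle* is a nonempty set $B$ of lower edges at one node. Its root is $i$ and its pattern is $A(B)=\bigcup_{e\in B}A(e)$.

**Corollary 3.2** *Let $B_1,\dots,B_k$ be bundles, where $k\ge0$, and let $t_j$ be a tooth with the root and pattern of $B_j$. For $X\subseteq V(\Gamma)$, put $D=\delta_\Gamma(X)\triangle B_1\triangle\cdots\triangle B_k$. Take the handle $X\cap V$, the teeth of $\mathcal F$ whose edges lie in $D$, and $t_1,\dots,t_k$. If the number of teeth is odd, this is a derivation of cost $w(D)+\sum_j s(t_j)$. Every choice of a handle and a subfamily of $\mathcal F$ arises from some $X$.*

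*Proof.* By Lemma 3.1, the support edges of $\delta_\Gamma(X)$ form the symmetric difference of $\delta_G(X\cap V)$ and the patterns of the tooth edges in $\delta_\Gamma(X)$. The support edges of $B_j$ form the symmetric difference of $A(B_j)$ and the patterns of the tooth edges in $B_j$. Adding modulo 2 gives $D\cap E=F\cap E$. The last statement also follows from Lemma 3.1. ∎

Taking $k=0$, derivations with teeth from $\mathcal F$ correspond to *odd cuts* of $\Gamma$, meaning cuts with an odd number of tooth edges. A minimum odd cut, if one exists, is among the cuts defined by a Gomory–Hu tree [24]. For polynomially bounded integer weights, such a tree can be computed deterministically in $m^{1+o(1)}$ time [1, Theorem 1.1].

### 3.2 Structure of Simple Teeth

Let $\pi$ be an oriented cyclic order of $V$. For each root $i$, it gives a linear order of $V-i$, starting just after $i$, and hence an order of $\delta(i)$. When working with $\pi$, we take the last edge of $\delta(i)$ as the anchor. We say that $\pi$ *displays* a tooth with root $i$ if the body whose pattern omits the anchor is an interval of $V-i$.

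The first theorem, proved in Section 4, is the only place where the algorithm uses randomness.

**Theorem 3.3** *In $\tilde O(m)$ time one can construct a list $\Pi$ of $O(\log n)$ cyclic orders such that, with high probability, every reduced tooth of slack less than 1 is displayed by an order in $\Pi$.*

The next two theorems, proved in Section 5, deal with light and heavy teeth in turn.

**Theorem 3.4** *Given $\Pi$, one can find in $\tilde O(m)$ time a family $\mathcal L$ of $O(m)$ light teeth, with distinct patterns at each root, that has the following property. For every light tooth displayed by an order in $\Pi$, some member of $\mathcal L$ has the same root and pattern and no greater slack. For any anchors and any $\mathcal F\subseteq\mathcal L$, a routine* `buildGraph` *constructs $\Gamma(\mathcal F)$ in $\tilde O(m)$ time.*

**Theorem 3.5** *Let $\pi\in\Pi$, $\mathcal F\subseteq\mathcal L$ and $\theta\le1$. There is a routine* `searchHeavy`$(\pi,\mathcal F,\theta)$ *that uses $O(\log^2n)$ Gomory–Hu trees on graphs with $O(m)$ edges, and $\tilde O(m)$ further time. Anything it returns is a derivation of cost less than $\theta$.*

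*It returns one whenever some derivation of cost less than $\theta$ consists of teeth from $\mathcal F$ and one further tooth $t_0$, where $t_0$ is displayed by $\pi$ and crosses no tooth of $\mathcal F$ with the same root.*

### 3.3 The Separation Algorithm

A heavy tooth may cross light teeth with the same root. The algorithm removes these by guessing the slack of the heavy tooth approximately.

Number the vertices in binary. Let $\mathcal Q$ consist of the $2\lceil\log_2n\rceil$ vertex sets obtained by fixing one bit. For any $i\ne j$, some $Q\in\mathcal Q$ contains $j$ but not $i$.

```
FastDPSep(x, U, θ)
1. Construct the orders Π.                                  (Theorem 3.3)
2. Construct the light teeth L.                             (Theorem 3.4)
3. If Γ(L) has an odd cut of weight < θ, return its derivation.
4. For each π in Π, each Q in 𝒬, and each τ = 1/2, 1/4, ... with τ > 1/(2U):
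5.     F ← teeth of L with slack < τ, or with slack < 2τ and root in Q.
6.     If searchHeavy(π, F, θ) finds a derivation, return it.  (Theorem 3.5)
7. Report that none was found.
```
Figure 1: Searching for a derivation of cost less than $\theta$. Separation is the case $\theta=1$.

**Theorem 3.6** *Let $x$ lie in the subtour polytope, let $Ux$ be integral for a given integer $U\ge2$, and let $\theta\le1$.* FastDPSep *returns only derivations of cost less than $\theta$. If one exists, it returns one with high probability. It uses $O(\log^4n\log U)$ Gomory–Hu trees on graphs with $O(m)$ edges and integer weights $O(mU)$, and $\tilde O(m\log U)$ further time.*

*Consequently, if $U=n^{O(1)}$ and $x$ violates a simple DP inequality, a most violated one can be found with high probability in $m^{1+o(1)}$ time.*

**Corollary 3.7** *Fix $c>0$. If a rational point of the subtour polytope violates a simple DP inequality by at least $n^{-c}$, then a violated simple DP inequality can be found with high probability in $m^{1+o(1)}$ time.*

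The search technique behind Theorem 3.5 also gives the following result, which needs neither randomness nor a bound on the numbers. It is proved in Section 6.

**Theorem 3.8** *For every rational point of the subtour polytope, simple DP inequalities can be separated deterministically in $O(nm^2\log^2n\log\frac{n^2}m)$ time.*

## 4 Proof of Theorem 3.3

The proof has two stages. The first turns cuts of weight at most $11/4$ into arcs, starting from Karger's observation [18] that a random tree from a tree packing meets a small cut in few edges. That leaves the teeth for which both $d(S)$ and $d(S')$ are close to 3. The second stage handles these by perturbing $x$.

For a vector $z$ and a partition $\mathcal P$ of $V$, let $z(\mathcal P)$ be the weight of the edges between different parts. The spanning tree polytope consists of the nonnegative vectors of total weight $n-1$ with $z(\mathcal P)\ge|\mathcal P|-1$ for all $\mathcal P$. It contains $\frac{n-1}nx$, because $x(\mathcal P)\ge|\mathcal P|$ whenever $|\mathcal P|\geq2$. We use the following case of a theorem of Chekuri, Quanrud and Torres.

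**Lemma 4.1 ([8, Theorem 1.7])** *Suppose $z$ has $O(m)$ nonzero entries and $\frac{n-1}nz$ lies in the spanning tree polytope. In $\tilde O(m)$ time one can sample a spanning tree that contains each edge $e$ with probability at most $(1+10^{-4})z_e$.*

The next two lemmas, proved in the Appendix, convert trees to orders and allow an order to be searched.

**Lemma 4.2** *Given any spanning tree $T$ on $V$, one can generate in $O(m)$ time a random cyclic order with the following property. Every nonempty $S\subsetneq V$ with $d(S)\le13/4$ and $|T\cap\delta(S)|\le2$ is an arc with probability at least $1/96$.*

**Lemma 4.3** *After $\tilde O(m)$ preprocessing of a cyclic order, the following query takes $\tilde O(1)$ time. Given a vertex $j$ and intervals $I,J$ of $V-j$ with $\max I\le\min J$, find an interval $S$ minimizing $d(S)$ among those that start in $I$ and end in $J$.*

**First stage.** Apply Lemma 4.1 to $x$, and then Lemma 4.2. If $d(S)\le11/4$, Markov's inequality gives $|T\cap\delta(S)|\le2$ with probability at least $1/13$. So $S$ is an arc with constant probability. An order has $O(n^2)$ arcs, so there are $O(n^2)$ such sets.

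Let $\Pi_0$ consist of $O(\log n)$ independent orders generated in this way. With high probability, every such set is an arc of one of them. Assume that this holds.

Call a triple $(j,a,b)$ *blocked* if some $W\subsetneq V-j$ contains $a$ and $b$ and has $d(W)<9/4$. In particular, $(j,a,a)$ is blocked. A proper interval of $V-j$ omits the first or the last vertex. Hence two queries of Lemma 4.3 for each order in $\Pi_0$ decide whether a triple is blocked.

**Second stage.** Put each vertex in a set $R$ independently with probability $1/128$. For each $j\in R$ and each neighbor $a$ of $j$, choose a neighbor $b$ of $j$ with probability $x_{jb}/2$. Unless $(j,a,b)$ is blocked, move weight $x_{ja}/18$ from the edge $ja$ to the edge $ab$.

Call the resulting vector $z$. It is nonnegative, has total weight $n$, has $O(m)$ nonzero entries, and is computed in $\tilde O(m)$ time.

**Lemma 4.4** *The vector $\frac{n-1}nz$ always lies in the spanning tree polytope.*

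*Proof.* We have $x(\mathcal P)=\sum_{W\in\mathcal P}d(W)/2$. A move lowers the weight of $\mathcal P$ only if $a$ and $b$ lie in a part $W$ that does not contain $j$. Charge the loss to $W$. The total charge to $W$ is at most $d(W)/18$.

Suppose $|\mathcal P|\ge3$. A part with $d(W)<9/4$ is never charged, since it blocks every move that would charge it. Any other part retains at least $\frac49d(W)\ge1$. Thus $z(\mathcal P)\ge|\mathcal P|$. If $|\mathcal P|=2$, then $z(\mathcal P)\ge16/9$. In both cases $\frac{n-1}nz(\mathcal P)\ge|\mathcal P|-1$. ∎

The next lemma shows that a reduced tooth not covered by the first stage has many unblocked triples within each body.

**Lemma 4.5** *Let $(i,S)$ be reduced, with $d(S)>11/4$ and $d(S')>11/4$, and let $a\in S$. Then the vertices $b\in S$ for which $(i,a,b)$ is not blocked satisfy $\sum_b x_{ib}>1/8$.*

*Proof.* Let $\mathcal W$ be the family of sets $W$ with $a\in W\subseteq S$ and $d(W)<9/4$. It contains $\{a\}$. Let $Z$ be its union.

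We first show that $Z$ contains every $b\in S$ for which $(i,a,b)$ is blocked. Let $W$ be a blocking set. If $S'\subseteq W$, then $V-W=S_1+i$ for a nonempty $S_1\subseteq S$. In that case (7) gives $d(W)\ge d(S+i)=d(S')>11/4$, which is false. So $S'-W\ne\emptyset$, and (7) for the body $S'$ gives
$$d(W\cup S)=d((S'-W)+i)\ge d(S'+i)=d(S).$$
Submodularity now yields $d(W\cap S)\le d(W)$. Thus $b\in W\cap S\in\mathcal W$.

Next, two members of $\mathcal W$ suffice to cover $Z$. Otherwise a minimal cover contains sets $W_1,W_2,W_3$, each with a nonempty part $P_k$ outside the other two. We use a three-set inequality familiar from the study of near-minimum cuts (see [3]):
$$d(W_1)+d(W_2)+d(W_3)\ge d(W_1\cap W_2\cap W_3)+d(P_1)+d(P_2)+d(P_3).$$
It holds edge by edge, because the membership vectors $111,100,010,001$ differ pairwise in two places. The left side is less than $27/4$ and the right side is at least 8, a contradiction.

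So $Z$ is the union of two members of $\mathcal W$, possibly equal. Both contain $a$, and hence $d(Z)<\frac94+\frac94-2=\frac52$. Since $d(Y+i)=d(Y)+2-2x(i:Y)$ for $Y\subseteq V-i$, applying (7) to $Z$ gives
$$2x(i:S-Z)\ge d(S)-d(Z)>\tfrac14.\qquad∎$$

To finish the proof of Theorem 3.3, let $(i,S)$ be a reduced tooth of slack less than 1 with $d(S),d(S')>11/4$. By (5), both values are less than $13/4$. The partition $\mathcal P=\{S,S',\{i\}\}$ has $x(\mathcal P)=s(i,S)+3<4$. Condition on $i\in R$.

A move at $i$ never raises the weight of $\mathcal P$, and lowers it when $a$ and $b$ lie in the same body. By Lemma 4.5 for both bodies, the expected decrease is at least $\frac2{18}\cdot\frac1{16}=\frac1{144}$.

A move at $j\ne i$ raises the weight only when $j$ and $b$ lie in different parts. The expected increase from all such moves is at most $\frac1{128}\cdot\frac2{18}\cdot x(\mathcal P)<\frac1{288}$. Therefore
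$$\mathbb E[z(\mathcal P)]<4-\tfrac1{288}.$$

Sample a tree from $z$ by Lemma 4.1. Its expected number of edges between parts of $\mathcal P$ is less than $4-\frac1{400}$. With probability at least $1/1600$, it therefore has at most three. One of these is incident with $i$, so either $\delta(S)$ or $\delta(S')$ contains at most two tree edges. By Lemma 4.2, one of the bodies then becomes an arc with probability at least $1/96$.

Thus each such tooth has a body that is an arc with constant probability. An order provides only $O(n^3)$ pairs of a root and an arc, so there are $O(n^3)$ such teeth. With high probability, $O(\log n)$ independent repetitions of the second stage cover them all.

Let $\Pi$ consist of these orders, those of $\Pi_0$, and all their reversals. By (5), a body of a tooth of slack less than 1 misses some neighbor of the root. If the body is an interval, it misses the first or the last neighbor. The tooth is then displayed by the order or by its reversal. ∎

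## 5 Proofs of Theorems 3.4 and 3.5

Both proofs use the following search procedure. It is built from the monotone matrix search of [2], and its proof is in the Appendix. Its essential feature is that the queries of each round are laminar.

**Lemma 5.1** *Let $h$ be a function on the nonempty intervals of $\{1,\dots,k\}$ with $h(I\cap J)+h(I\cup J)\le h(I)+h(J)$ whenever $I\cap J\ne\emptyset$. Call $I$ cheap if $h(I)<\theta$. One can either find two overlapping cheap intervals, or list all cheap intervals and certify that they are laminar. This takes $O(\log^2(2k))$ rounds, each evaluating $h$ on a laminar family, and $\tilde O(k)$ further time.*

Fix an order $\pi$ and a root $i$. A *segment* is a nonempty interval of $\delta(i)$ that omits the anchor. For a segment $A$, let $\mu(A)$ be the least slack of a tooth with pattern $A$ whose body is an interval of $V-i$. Then $0\le\mu(A)\le n$.

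These bodies are exactly the intervals whose first and last vertices lie in two ranges determined by $A$. By (4), the slack of such a body is $d(S)-x(A)-1$. So one query of Lemma 4.3 gives $\mu(A)$ and a body attaining it.

If two segments intersect, the intersection and union of their bodies are intervals with the corresponding patterns. Hence $\mu$ satisfies the hypothesis of Lemma 5.1.

**Light teeth.** For each order and each root, apply Lemma 5.1 to $\mu$ with $\theta=\frac12$. Overlapping cheap segments would give crossing light teeth, contrary to Lemma 2.1. So we obtain all cheap segments, each with a body attaining $\mu$.

Merge the lists, and keep a tooth of least slack for each root and pattern, identifying complementary patterns. This is $\mathcal L$. It has $O(m)$ members because the patterns at each root are laminar once an anchor is fixed. The merging and the routine `buildGraph` are described in the Appendix. This proves Theorem 3.4.

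**Heavy teeth.** Build $\Gamma=\Gamma(\mathcal F)$ with the anchors of $\pi$. At each node, sort the lower edges $e$ by the first element of $A(e)$. A *run* is a bundle that is an interval in this order.

For a bundle $B$ at node $u$ and a node set $X\not\ni u$, define
$$c(X,B)=w(\delta_\Gamma(X)\triangle B),\qquad f(B)=\min_{X\not\ni u}c(X,B).$$
Detach the edges at $u$, giving each its own leaf. In the resulting graph, $c(X,B)$ is the weight of the cut defined by $X$ and the leaves of $B$. Thus $c$ is submodular and posimodular in the pair $(X,B)$, and $f$ is submodular.

The pattern $A=A(B)$ of a run need not be a segment. Let $\hat A$ be the smallest segment containing it, and put
$$p(B)=\mu(\hat A)+n\,(|\hat A|-|A|),\qquad h(B)=f(B)+p(B).$$
A run is *cheap* if $h(B)<\theta$. Since $\theta\le1$, the pattern of a cheap run is a segment, and $p(B)$ is the slack of a known tooth with that pattern.

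**Lemma 5.2** *At each node, $h$ satisfies the hypothesis of Lemma 5.1. Given a laminar family of runs at every node, all their values can be computed with one Gomory–Hu tree and $\tilde O(m)$ further time.*

*Proof.* The function $g(I)=\mu(I)+n|I|$ is submodular on intersecting segments. It is also monotone under inclusion, because $0\le\mu\le n$. For intersecting patterns $A_1,A_2$ we have
$$\widehat{A_1\cup A_2}=\hat A_1\cup\hat A_2,\qquad \widehat{A_1\cap A_2}\subseteq\hat A_1\cap\hat A_2 .$$
So $p(B)=g(\hat A)-n|A|$ is submodular on intersecting runs, and hence so is $h$.

Prefix sums and range maxima over the lower edges give $|A|$ and $\hat A$. Each value of $p$ therefore takes $\tilde O(1)$ time.

To compute $f$, expand $\Gamma$ along all the given runs. Give every new edge the weight $M=1+w(\Gamma)$, where $w(\Gamma)$ is the total weight of $\Gamma$. By Lemma 3.1, a minimum cut between the ends of the new edge of $B$ contains no other new edge, and its weight is $M+f(B)$. All these weights are path minima in one Gomory–Hu tree. ∎

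The function $f$ ignores parity, so a cheap run need not yield a derivation. Two overlapping cheap runs always do. The argument is a parity uncrossing in the spirit of [24].

**Lemma 5.3** *Let $B_1,B_2$ be overlapping bundles at a node $u$, with root $i$. For $k=1,2$, suppose we are given $X_k\not\ni u$ and a tooth $(i,S_k)$ with pattern $A(B_k)$ such that $c(X_k,B_k)+s(i,S_k)<\theta$. Then a derivation of cost less than $\theta$ can be found in $O(m)$ time.*

*Proof.* Consider triples $Y=(X,B,S)$ in which $(i,S)$ is a tooth with pattern $A(B)$. The *value* of $Y$ is $c(X,B)+s(i,S)$. Its *parity* is that of the number of tooth edges in $\delta_\Gamma(X)\triangle B$. By Corollary 3.2, an even triple gives a derivation whose cost is its value. We may therefore assume that both $Y_k=(X_k,B_k,S_k)$ are odd.

Form $Y_1\cap Y_2$, $Y_1\cup Y_2$, $Y_1-Y_2$ and $Y_2-Y_1$ coordinatewise. Each is again such a triple, because its bundle is nonempty and its pattern omits the anchor. Parity is additive over disjoint unions.

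If $Y_1\cap Y_2$ is even, then so is $Y_1\cup Y_2$. By submodularity, their values sum to less than $2\theta$. If $Y_1\cap Y_2$ is odd, then both differences are even. By posimodularity, their values sum to less than $2\theta$. In either case some even triple has value less than $\theta$. ∎

The routine `searchHeavy` runs Lemma 5.1 on $h$ at all nodes in parallel, and answers each round by Lemma 5.2. If it finds overlapping cheap runs, it obtains their minimizing sets $X_k$ from two more cut computations and applies Lemma 5.3.

Otherwise it has all cheap runs, and they are laminar at each node. It expands $\Gamma$ along them, and treats the new edge of each run $B$ as a tooth edge of weight $p(B)$. By Lemma 3.1 and Corollary 3.2, each odd cut of this graph gives a derivation whose cost is the weight of the cut. The routine finds a minimum odd cut, and returns its derivation if the weight is less than $\theta$. The stated resource bounds follow.

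It remains to show that the routine succeeds under the hypothesis of Theorem 3.5. Let $t_0$ have root $i$ and pattern $A$. Then $A$ is a segment, and it overlaps no pattern of $\mathcal F$ at $i$.

Let $u$ be the node of the smallest such pattern containing $A$, or $u=i$ if there is none. The sets $A(e)$ of the lower edges at $u$ cover $A$, and each one that meets $A$ is contained in it. So $A=A(B)$ for a bundle $B$ at $u$. This bundle consists of the lower edges whose first element lies in the segment $A$. Hence it is a run, and $p(B)\le s(t_0)$.

By Corollary 3.2, the assumed derivation has cost $w(D)+s(t_0)$ for some $D=\delta_\Gamma(X)\triangle B$ with an even number of tooth edges. Complementing $X$ does not change $D$, so $f(B)\le w(D)$ and $B$ is cheap. If the routine reaches its final graph, that graph therefore has an odd cut of weight $w(D)+p(B)<\theta$. This proves Theorem 3.5. ∎

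## 6 Proof of Theorem 3.8

Here we can afford to list the candidate teeth. We use two known facts about points of the subtour polytope.

* There are $O(n^2)$ sets with $d(S)<3$, and they can be listed in $O(nm^2+n^2m\log n)$ time ([16, 23], as used in [11]).
* For each root $i$, there is a cyclic order of $V-i$ in which all bodies of heavy teeth with root $i$ are arcs [11, Theorem 5.1].

By (5), every tooth of slack less than 1 has a listed body. One scan of $E$ for each listed set gives its patterns and slacks at all roots. Fix arbitrary anchors, and use radix sort to keep a tooth of least slack for each root and pattern.

By the second fact, each $\delta(i)$ has an order, with the anchor last, in which all heavy patterns are segments. The consecutive ones algorithm [4] finds such an order in time linear in its input. After the listing, all of this takes $O(n^2m)$ time.

Say that $(i,T)$ *dominates* $(i,S)$ if it has smaller slack and, for some choice of bodies, (6) is at most zero. Let $\mathcal L$ now contain one undominated light tooth for each root and pattern that has one. There are $O(|\delta(i)|)$ light patterns at $i$, so pairwise comparison finds $\mathcal L$ in $O(\sum_i|\delta(i)|^3)=O(n^2m)$ time.

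Replacing a tooth by one that dominates it keeps the root, lowers the slack, and does not raise the cost. So in Lemma 2.2 we may take all light teeth from $\mathcal L$.

The next lemma, proved in the Appendix, is a variant of [11, Theorem 3.6]. Stating it for this particular family avoids the $O(n^3m)$ uncrossing procedure used there.

**Lemma 6.1** $|\mathcal L|=O(n)$.

The algorithm first finds a minimum odd cut of $\Gamma(\mathcal L)$ with $O(n)$ maximum flows. It stops if the weight is less than 1.

Otherwise, for each root $i$, it builds the graph $\Gamma_i$ from the teeth of $\mathcal L$ with roots other than $i$. The runs at node $i$ of $\Gamma_i$ are the segments. For a segment $A$, redefine $\mu(A)$ as the least slack of *any* tooth with root $i$ and pattern $A$. One minimum cut computation in $G-i$ gives $\mu(A)$. Another, in $\Gamma_i$ with the node $i$ split in two, gives $f(A)$.

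Both functions are submodular on intersecting segments, so we can apply Lemma 5.1 to $f+\mu$ with $\theta=1$. If two cheap segments overlap, Lemma 5.3 gives a violated inequality. Otherwise, for each cheap segment $A$, take a set $D=\delta_{\Gamma_i}(X)\triangle A$ attaining $f(A)$. If $D$ has an even number of tooth edges, return the derivation of Corollary 3.2.

For correctness, suppose that a violated inequality exists and the first step finds none. The derivation of Lemma 2.2 then has a heavy tooth, say with root $i$ and pattern $A$. Corollary 3.2 gives a set $D^*=\delta_{\Gamma_i}(X^*)\triangle A$ with an even number of tooth edges and $w(D^*)<\frac12$, and the segment $A$ is cheap.

Suppose that the set $D$ computed for $A$ had an odd number of tooth edges. Then $D\triangle D^*$ would be an odd cut of $\Gamma_i$ of weight at most $2w(D^*)<1$. This gives a violated inequality with teeth from $\mathcal L$, which the first step excluded. So the algorithm succeeds.

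It uses $O(\sum_i|\delta(i)|\log^2n)=O(m\log^2n)$ maximum flows. By Lemma 6.1, each is on a graph with $O(n)$ nodes and $O(m)$ edges, and so takes $O(nm\log\frac{n^2}m)$ time [14]. This dominates the preprocessing. ∎

## Appendix

**Details of `buildGraph`:** At a root $i$ we have $O(|\delta(i)|\log n)$ light patterns, possibly with repetitions. Complement those that contain the anchor, so that the family is laminar. Each pattern is an interval, or the complement of one, in a stored order. Its cardinality, one of its edges, and membership in it are therefore available in constant time.

Sort the patterns by cardinality. Repeatedly select a smallest remaining pattern, choose an edge in it, and remove the chain of all remaining patterns containing that edge. The selected patterns are pairwise disjoint, and each weighs more than $\frac12$ by (5). So there are at most three chains.

Equal patterns appear in the same chain with the same cardinality, which allows duplicates to be removed. Binary search in the three chains finds the smallest pattern containing a given edge. It also finds the parent of a pattern $A$, which is the smallest pattern of greater cardinality containing a chosen edge of $A$. This determines the expansion in $\tilde O(m)$ total time.

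**Proof of Theorem 3.6:** Whatever $\Pi$ is, any output is a derivation of cost less than $\theta$. Suppose that such a derivation exists and that $\Pi$ has the property in Theorem 3.3. Take the derivation of Lemma 2.2. By Theorem 3.4, we may replace its light teeth by members of $\mathcal L$ with the same roots. If it has no heavy tooth, line 3 succeeds.

Otherwise let $t_0$ be its heavy tooth, with root $i$, and let $\pi\in\Pi$ display $t_0$. Put $\phi=1-s(t_0)$. Then $1/U\le\phi\le\frac12$, so some $\tau$ in line 4 satisfies $\tau\le\phi<2\tau$.

The light teeth of the derivation have total slack less than $\phi$. Thus all have slack less than $2\tau$, and at most one has slack at least $\tau$. The root of that tooth, if it exists, differs from $i$. Choose $Q\in\mathcal Q$ that omits $i$ and contains this root, if any.

The family $\mathcal F$ of line 5 then contains all light teeth of the derivation. Its teeth with root $i$ have slack less than $\tau\le1-s(t_0)$. By Lemma 2.1, none of them crosses $t_0$. So line 6 succeeds by Theorem 3.5.

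There are $O(\log^2n\log U)$ calls to `searchHeavy`. All weights in the cut computations are multiples of $1/U$ of size $O(m)$. This gives the stated bounds.

Costs are also multiples of $1/U$. Binary search on $\theta$, with the same $\Pi$, therefore finds a minimum cost derivation in $O(\log U)$ calls. For $U=n^{O(1)}$, the total time is $m^{1+o(1)}$ by [1]. ∎

**Proof of Corollary 3.7:** We round $x$ within the subtour polytope. Identify $V$ with $\mathbb Z_n$, and let $y$ be $\frac12$ on the edges $\{v,v+1\}$ and $\{v,v+2\}$ and zero elsewhere. Then $y$ satisfies (1).

Every cut with at least two vertices on each side contains at least five of these edges. Indeed, if it contains two edges of the first kind, it contains four of the second. If it contains four of the first kind, one of the four arcs has length at least two, so it contains one of the second. Otherwise it contains at least six of the first kind.

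Let $1/\gamma$ be a positive integer, and put $x'=(1-\gamma)x+\gamma y$ and $N=4n^2/\gamma$. Round $x'$ down to multiples of $1/N$. Each vertex $v$ now has a degree deficit of at most $n/N$. Add half this deficit to each of $\{v,v+1\}$ and $\{v,v+2\}$, and subtract half from $\{v+1,v+2\}$. This changes only the degree of $v$.

The result $\tilde x$ satisfies (1), and $\|\tilde x-x'\|_1\le2n^2/N=\gamma/2$. The vector $x'$ is at least $\gamma/2$ on the support of $y$, and gives weight at least $2+\gamma/2$ to each cut considered above. So $\tilde x$ lies in the subtour polytope. It has $O(m)$ nonzero entries and common denominator $2N$, and $\|\tilde x-x\|_1\le3n\gamma$.

By (4), the costs at $x$ and $\tilde x$ of a derivation with $t$ teeth differ by at most $3n\gamma(t+1)$. The derivation of Lemma 2.2 and all outputs of FastDPSep have $O(m)$ teeth. Choose $1/\gamma=n^{O(1)}$ so that their costs change by less than $n^{-c}$.

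The minimum cost at $x$ is at most $1-2n^{-c}$. So, with high probability, FastDPSep succeeds on $\tilde x$ with $\theta=1-n^{-c}$. Its output has cost less than 1 at $x$. ∎

**Proof of Lemma 4.2:** Form a multigraph $K$ by adding to $T$ each edge $e\in E$ independently with probability $x_e/2$. Since $1-t/2\ge2^{-t}$ on $[0,1]$, the probability that no added edge lies in $\delta(S)$ is at least $2^{-d(S)}\ge1/16$.

If $|T\cap\delta(S)|=1$, both sides of the cut are connected in $T$. Otherwise one side is connected and the other has two components $Z_1,Z_2$. Then
$$x(Z_1:Z_2)=\tfrac12\big(d(Z_1)+d(Z_2)-d(S)\big)\ge\tfrac38 .$$
Independently of the first event, an added edge joins $Z_1$ to $Z_2$ with probability at least $1-e^{-3/16}>1/6$. So, with probability at least $1/96$, the cut $\delta_K(S)$ has at most two edges and both its sides are connected.

We now build an order in which the sides of all such cuts are arcs, using a cactus as in [9]. Compute the 3-edge-connected classes of $K$ in linear time [22], and shrink each class to a node. No cut with at most two edges splits a class, and any two classes are separated by such a cut. Every block of the shrunken graph is therefore a bridge or a cycle.

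A cut of this graph with connected sides is a bridge or two edges of one cycle. Double the bridges and take an Euler tour. The tour crosses each such cut exactly twice. Listing the vertices of each class at its first visit gives the required order. ∎

**Proof of Lemma 4.3:** We use the Monge structure of cuts defined by two positions, which is also exploited in [13, 21]. Number the vertices $1,\dots,n$ along the order, and put $P_l=\{1,\dots,l\}$. For all $1\le l,r\le n$, define
$$M(l,r)=d(P_l)+d(P_r)-2\sum_{u<v,\ u\le l,\ v>r}x_{uv}.$$
For $l<r$, this equals $d(P_r-P_l)$. After $\tilde O(m)$ preprocessing, a range tree gives any entry in $\tilde O(1)$ time.

For $l<l'$ and $r<r'$, the quantity $M(l,r)+M(l',r')-M(l,r')-M(l',r)$ is twice the weight of the pairs $u<v$ with $l<u\le l'$ and $r<v\le r'$. It is therefore nonnegative, and $-M$ is a Monge matrix. For an $n\times n$ Monge matrix, the structure of [17] finds the maximum in any contiguous submatrix with $O(\log^2n)$ operations, after $O(n\log^2n)$ preprocessing. Binary search locates the maximizing entry.

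The cut of an arc is determined by its two boundary gaps. In a query, these vary over two disjoint cyclic ranges. Each splits into at most two ordinary ranges. The query therefore reduces to at most four submatrices above the diagonal of $M$. ∎

**Proof of Lemma 5.1:** Evaluate the singletons in one round. Then halve $\{1,\dots,k\}$ recursively. Each other interval lies in a unique block of this recursion and meets both its halves. Blocks at the same depth are disjoint and can be treated in parallel. It therefore suffices to treat one block in $O(\log k)$ rounds, each evaluating a chain of intervals.

Write $(a,b)$ for the interval formed by the last $a$ elements of the left half and the first $b$ of the right half, where $1\le b\le\beta$. Regard $a$ as a row and $b$ as a column. For $a<a'$ and $b<b'$,
$$h(a,b)+h(a',b')\le h(a,b')+h(a',b).\tag{8}$$

Suppose that some rows are given nonempty windows of consecutive columns, with both endpoints nondecreasing in the row. We claim that the leftmost minimizers within the windows are nondecreasing. Otherwise there are rows $a<a'$ with minimizers $b'>b$, respectively. Both columns lie in both windows. Then $h(a,b)>h(a,b')$ and $h(a',b')\ge h(a',b)$, contradicting (8).

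All these minimizers can thus be found by evaluating the median row and recursing. Earlier rows keep the columns up to its minimizer, and later rows keep those from its minimizer on. The entries evaluated at one depth of this recursion are nondecreasing in both coordinates, so they form a chain. This search takes $O(\log k)$ rounds.

Run the search first with full windows. Let $a_1<\dots<a_t$ be the rows containing a cheap entry, and let $b_1\le\dots\le b_t$ be their minimizers. Put $b_0=1$ and $b_{t+1}=\beta$.

Run it again with the window $(b_{j+1},\beta]$ for row $a_j$, omitting empty windows. Any cheap entry found in row $a_j$ overlaps the cheap interval $(a_{j+1},b_{j+1})$. Run it a third time with the windows $[1,b_{j-1})$. Any cheap entry found now in row $a_j$ overlaps $(a_{j-1},b_{j-1})$.

If neither run finds a cheap entry, all cheap entries of the block lie in the two chains
$$\{(a_j,b):1\le j\le t,\ b_{j-1}\le b\le b_j\},\qquad\{(a_j,b):1\le j\le t,\ b_j\le b\le b_{j+1}\}.$$
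Two more rounds evaluate them.

Unless an overlapping pair has been found, we now have all cheap intervals, and there are $O(k\log k)$ of them. Sorting by endpoints and scanning either finds an overlapping pair or certifies that there is none. ∎

**Proof of Lemma 6.1:** Domination depends only on roots, patterns and slacks. We may therefore assume that each $(i,S)\in\mathcal L$ minimizes $|S||S'|$ among the teeth with the same root, pattern and slack. Note also that undominated teeth are reduced.

*Claim.* If $(i,S),(j,T)\in\mathcal L$ have $i\ne j$, and their bodies are chosen so that $j\notin S$ and $i\notin T$, then $S$ and $T$ do not overlap.

Suppose that they do. Posimodularity gives
$$d((S-T)+i)+d((T-S)+j)\le d(S+i)+d(T+j).$$
By (7), equality holds term by term. Thus $s(i,S-T)+x(i:S\cap T)=s(i,S)$. Since $(i,S)$ is undominated, $(i,S-T)$ has the same slack and pattern as $(i,S)$. Likewise, $(j,T-S)$ has the same slack and pattern as $(j,T)$. These two replacements lower $|S||S'|+|T||T'|$ by $2|S\cap T|\,(n-1-|S\cup T|)>0$. This contradiction proves the claim.

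Fix a vertex $r$. By Lemma 2.1, there are $O(n)$ members of $\mathcal L$ with root $r$. For each other member, choose the body avoiding $r$. Call $v\in T$ a *rival* of $(j,T)$ if $x(v:T')>\frac12$. A light tooth has at most two rivals, because $x(T:T')<\frac32$.

We show that if two chosen bodies overlap, the root of one tooth is a rival of the other. Let the teeth be $(i,S)$ and $(j,T)$. By Lemma 2.1, $i\ne j$. By the claim and symmetry, we may assume that $j\in S$.

If $i\notin T$, the claim applies to $S'$ and $T$. Since $r\in S'-T$, either $T\subseteq S'$ or $T\subseteq S$, and there is no overlap. So $i\in T$, and the claim applies to $S'$ and $T'$. Both contain $r$, so they are nested, say $S'\subseteq T'$. Then $x(i:T')\ge x(i:S')>\frac12$ by (5), and $i$ is a rival of $(j,T)$.

Mark each vertex independently with probability $\frac12$. Keep a tooth if its root is marked and its rivals are not. Each tooth is kept with probability at least $\frac18$. The bodies of the kept teeth are laminar, so there are at most $2n$ distinct ones.

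Finally, as in [11, Lemma 4.1], a body $S$ belongs to at most three light teeth. Indeed, by (4), the root of each has $x(i:S)>d(S)-\frac32\ge d(S)/4$. At most $6n$ teeth are therefore kept, and at most $48n$ members of $\mathcal L$ have a root other than $r$. ∎
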